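# A Sharp Threshold for ℓ₁-Recovery of Fixed Scenes in MIMO Radar with Gaussian Pulses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider MIMO radar with $N_T$ transmit antennas sending Gaussian pulses of length $N_t$, with $N_R$ receive antennas, and with targets on an azimuth-range-Doppler grid of size $N$. Dorsch and Rauhut showed that $N_RN_t\gtrsim\eta s\log^3N$ measurements suffice to detect $s$ targets with random phases, where $\eta$ measures the imbalance of the support. We find the exact threshold. Let $N_t\to\infty$, with $N_T$ at most polynomial in $N_t$ and $N_R=N_t^{o(1)}$, and fix $\gamma\in(0,1)$. For any given scene, noiseless ℓ₁-minimization succeeds with high probability if $N_RN_t\ge(1+\gamma)\eta s\log(N_TN_t)$, and fails with high probability if $N_RN_t\le(1-\gamma)\eta s\log(N_TN_t)$. Neither the support nor the phases need to be random. Under Gaussian noise, for random phases and reflectivities of the order required by Dorsch and Rauhut, the LASSO followed by thresholding steps finds the exact support above the same threshold.**

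## I. Introduction

A MIMO (multiple-input multiple-output) radar transmits several waveforms at once and records their echoes at several antennas. Once azimuth, range and Doppler shift are discretized, finding the targets means solving an underdetermined linear system. Scenes typically contain few targets, so compressive sensing [1] applies.

Dorsch and Rauhut [2], [3] discovered that the number of measurements needed for a fixed scene depends on how its targets are spread over certain angle classes. They described this by a parameter $\eta$. Their nonuniform recovery theorem [2, Theorem 2] has three logarithmic factors, assumes random phases, and has no converse.

We show that, for many time samples and subpolynomially many receive antennas, the noiseless threshold is $\eta s\log(N_TN_t)$ with leading constant one, for every scene. So $\eta$ is the only feature of the fine structure that matters to first order. The main difficulty comes from supports with additive structure, such as subgroups. At the threshold, their Gram matrices can be far from the identity, and the usual two-sided estimates do not prove invertibility. We resolve this with a one-sided estimate (Lemma 1).

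*Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle u,v\rangle=u^*v$. Index sets used as subscripts denote restrictions, and $P_S$ is the coordinate projection onto $S$. Logarithms are natural.

## II. MIMO Measurement Model

We use the model of [2]–[4] with antenna spacings $d_T=1/2$ and $d_R=N_T/2$. The pulses $s_0,\dots,s_{N_T-1}\in\mathbb C^{N_t}$ are independent standard complex Gaussian vectors. The grid consists of the $N=N_RN_TN_t^2$ triples $(\tau,\beta,f)\in[N_t]\times[N_RN_T]\times[N_t]$. The normalized measurement matrix $\widetilde A$ has the columns
$$\frac1{\sqrt{N_TN_RN_t}}\big(e^{2\pi i\beta l/N_R}\big)_{l=0}^{N_R-1}\otimes\sum_{j=0}^{N_T-1}e^{2\pi i\beta j/(N_RN_T)}M_fT_\tau s_j ,$$
where $T_\tau$ is cyclic translation and $M_f$ is modulation. Noise of variance $\sigma^2$ in the unnormalized model has variance $\tilde\sigma^2=\sigma^2/(N_TN_RN_t)$ here.

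The residues of $\beta$ modulo $N_R$ are the *angle classes*. For a scene $x$ with $s\ge1$ targets, define $\eta\in[1,N_R]$ by requiring that the fullest class contain exactly $\eta s/N_R$ targets.

Columns from different classes are orthogonal. Within a class, the $N_T$ angles give unitary combinations of the pulses. After a unitary change of the data, $\widetilde A$ is therefore block diagonal, and each block has the following distribution.

Put $n=N_t$, $d=nN_T$ and $L=\log d$. Let $g=(g^1,\dots,g^{N_T})\in\mathbb C^d$ be standard complex Gaussian, and let $\pi(\xi)=M_fT_\tau$ for $\xi=(\tau,f)$. For $\mu=(\xi_\mu,b_\mu)\in\mathcal I=\mathbb Z_n^2\times[N_T]$ define $U_\mu g=\pi(\xi_\mu)g^{b_\mu}$. We call $b_\mu$ the *bin* of $\mu$. The block is
$$A=(n^{-1/2}U_\mu g)_{\mu\in\mathcal I},\qquad Az=V_zg,\qquad V_z=n^{-1/2}\sum_\mu z_\mu U_\mu .$$
The matrices $n^{-1/2}U_\mu$ form an orthonormal basis of $\mathbb C^{n\times d}$. We will repeatedly use
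$$U_\mu U_\mu^*=I,\qquad \operatorname{tr}U_\mu^*U_\nu=n\delta_{\mu\nu},\qquad\sum_\mu|\langle\phi,U_\mu u\rangle|^2=n\|\phi\|^2\|u\|^2. \tag{1}$$

## III. Compressed Sensing and Earlier Results

We study ℓ₁-minimization,
$$\min_z\|z\|_1\quad\text{subject to }\widetilde Az=\widetilde Ax, \tag{2}$$
and, for noisy data $y$, the LASSO,
$$\min_z\tfrac12\|\widetilde Az-y\|^2+\lambda\|z\|_1. \tag{3}$$

Strohmer and Friedlander [4] proved support recovery from $N_RN_t\ge Cs\log N$ measurements for random supports and phases. Dorsch and Rauhut [2], [3] allowed a fixed support under $N_RN_t\ge C\eta s\log^3(\eta N/\varepsilon)$, and suggested in [3] that the random phases could be removed. They also bounded the restricted isometry constants [2, Theorem 1]: $\delta_t(\widetilde A)\le\delta$ with probability at least $1-\varepsilon$ if
$$N_t\ge C\delta^{-2}t\max\{\log^2N\log^2t,\ \log(1/\varepsilon)\}. \tag{4}$$

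For $N_T=N_R=1$, the matrix is a Gabor synthesis matrix. Pfander and Rauhut [5] treated a fixed $s$-sparse vector and a random unimodular window. Their leading condition is $n\ge273.5\,s\log(n^2/\varepsilon)$, and they remarked that the constant is probably not optimal.

Sharp thresholds are known for matrices with independent Gaussian entries [6], [7]. Recent work [8] obtains Gaussian thresholds for certain structured matrices with random supports and phases. We know of no earlier sharp threshold for arbitrary fixed vectors in the MIMO or Gabor model.

## IV. Nonuniform Recovery

Fix $\gamma\in(0,1)$ and $D\ge1$. In both theorems we assume that $N_T,N_R,1/\varepsilon\le N_t^D$ and that $N_t$ is sufficiently large in terms of $\gamma$ and $D$.

**Theorem 1.** *There are $C_\gamma,c_\gamma>0$, depending only on $\gamma$, such that the following holds for every fixed scene $x\neq0$.*

*(a) If*
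$$N_RN_t\ge\eta s\big[(1+\gamma)\log(N_TN_t)+C_\gamma\log(N_R/\varepsilon)\big], \tag{5}$$
*then $x$ is the unique solution of (2) with probability at least $1-\varepsilon$.*

*(b) If $N_RN_t\le(1-\gamma)\eta s\log(N_TN_t)$, then $x$ is not a solution of (2) with probability at least $1-N_t^{-c_\gamma}$.*

The two parts match when $\log N_R=o(\log N_t)$. For polynomially large $N_R$ they match up to a constant factor. For the $n\times n^2$ Gabor matrix with a Gaussian window, the threshold is $s=(1+o(1))\,n/\log n$.

For noisy data, let $x^\sharp$ solve (3) and put $S_0=\{\mu:|x^\sharp_\mu|>\lambda\}$. Given $S_j$, let $z^j$ be the least squares fit to $y$ supported on $S_j$, and set
$$S_{j+1}=\{\mu:|(z^j+\widetilde A^*(y-\widetilde Az^j))_\mu|>\lambda\}. \tag{6}$$
This combines the thresholded LASSO [9] with a variant of hard thresholding pursuit [1].

**Theorem 2.** *Assume (5). Let the phases of the nonzero entries of $x$ be independent and uniform. Let $y=\widetilde Ax+w$, where $w$ has independent complex Gaussian entries of variance $\tilde\sigma^2>0$. Pulses, phases and noise are independent. There are $C_1,C_2$, depending only on $\gamma$ and $D$, such that if*
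$$\lambda=C_1\tilde\sigma\sqrt{\log N},\qquad\min_{\mu\in\operatorname{supp}x}|x_\mu|\ge C_2\lambda,$$
*then, with probability at least $1-\varepsilon$, we have $S_j=\operatorname{supp}x$ for all $j\ge\log_2N_t$.*

The condition on the reflectivities has the same order as in [2, Theorem 2]. We make no claim about exact support recovery by the LASSO alone.

*Conventions for the proofs.* All the programs split over the angle classes, so we study one block $A$. Let $|S|\le k$ with $k$ an integer, and put
$$K=n/k,\qquad W=A_S^*A_S,\qquad E=A^*A-I.$$
In Sections V–VII, except in Lemma 1, we assume $(1+\gamma)L\le K\le D'L$ for an arbitrary fixed $D'$. Constants $c,C$ and $o(1)$ terms may depend on $\gamma,D,D'$. The constant $c_\gamma$ depends only on $\gamma$. All may change from line to line.

We will bound the failure probability of a block by $e^{-c_\gamma K}$. Theorems 1(a) and 2 then follow by a union bound, with $C_\gamma=1/c_\gamma$ and $k=\lfloor n/K_0\rfloor$, where $K_0$ is the bracket in (5).

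## V. Conditioning of Submatrices

The first lemma has the rate of the matrix Chernoff inequality [10], although the rows of $A_S$ are dependent. Creation and annihilation operators are also used for matrix concentration in [11]. The final integration follows Herbst's argument.

**Lemma 1.** *For $\delta\in(0,1)$ there is $K_\delta$ such that $K\ge K_\delta$ implies*
$$\mathbb P\big(\lambda_{\min}(W)\le\delta^2/25\big)\le ke^{-(1-\delta)K}.$$

*Proof.* We may assume $|S|=k$. Put $\epsilon=\delta/5$ and $X=A_S=\sum_{j\le d}g_jB_j$. By (1),
$$\sum_jB_j^*B_j=I,\qquad\sum_jB_jB_j^*=K^{-1}I.$$
Let $\partial_j,\bar\partial_j$ be the Wirtinger derivatives. In Gaussian $L_2$ we have $\partial_j^*=g_j-\bar\partial_j$ and $[\partial_j,\partial_l^*]=\delta_{jl}$. Hence $X=X_++X_-$, where $X_+=\sum B_j\partial_j^*$ and $X_-=\sum B_j\bar\partial_j$. Moreover,
$$X_+^*X_+=I+\mathcal T,\qquad\mathcal T=\sum_{j,l}B_j^*B_l\,\partial_l^*\partial_j.$$

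*Step 1: $\mathcal T$ is almost positive.* Let $\mathcal N=\sum\partial_j^*\partial_j$. Its eigenspace for the eigenvalue $p$ is the $p$-th symmetric power of $\mathbb C^d$, tensored with a multiplicity space. On this eigenspace, for $p\ge1$,
$$\mathcal T=\frac pKM,\qquad M=\frac1k(J_{ab})_{a,b\in S},\qquad J_{ab}=\frac1p\sum_{r=1}^p(\bar U_b^*\bar U_a)^{(r)}.$$
Here the bar is entrywise conjugation, and $(r)$ denotes action on the $r$-th tensor factor. The $J_{ab}$ are contractions, and their commutators have norm at most $2/p$. Thus $\|M\|\le1$. The block transpose $M'=k^{-1}(J_{ba})_{a,b}$ is an average of Gram matrices, so $0\preceq M'\preceq I$.

For $j\ge1$, the diagonal blocks $k(M^j)_{aa}$ and $k(M'^j)_{aa}$ are averages of the same products of $j$ factors, taken in opposite orders. They therefore differ by at most $j^2/p$.

Let $\varphi(x)=x(1-x)^\ell$. Since $\varphi(x)^2\le x/(2\ell)$ on $[0,1]$, we have $k(\varphi(M')^2)_{aa}\preceq J_{aa}/(2\ell)$. Splitting a vector into its $k$ blocks gives
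$$\|\varphi(M)\|^2\le k\max_a\|(\varphi(M)^2)_{aa}\|\le\frac1{2\ell}+\frac{C_\ell}p .$$
Since $|\varphi(x)|\ge|x|$ for $x<0$, it follows that $M\succeq-\epsilon I$ for all $p\ge p_0=p_0(\epsilon)$. Consequently $\mathcal T\succeq-(\epsilon\mathcal N+p_0)/K$.

Let $\Psi(g)$ be a Hermitian matrix function. In the rest of this step, norms and inner products are those of $L_2$ with the Frobenius norm. Put $\mathcal E=\sum\|\partial_j\Psi\|^2=\sum\|\bar\partial_j\Psi\|^2$. Then $\|X_-\Psi\|^2\le\mathcal E/K$, and so
$$\|X\Psi\|^2-2\operatorname{Re}\langle X\Psi,X_-\Psi\rangle=\|X_+\Psi\|^2-\|X_-\Psi\|^2\ge\Big(1-\frac{p_0}K\Big)\|\Psi\|^2-\frac{1+\epsilon}K\mathcal E. \tag{7}$$

*Step 2: a differential inequality.* For $y>0$ take $\Psi=e^{-yKW/2}$, and let $\mathcal Z(y)=\mathbb E\operatorname{tr}\Psi^2$. Let $(\kappa_i,v_i)$ be the eigenpairs of $W$, and put
$$m_{ij}=K\sum_l|\langle B_lv_j,Xv_i\rangle|^2,\qquad x_{ij}=yK(\kappa_i-\kappa_j),\qquad h(x)=\frac{e^{x/2}-1}x.$$
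For a function $\phi$ write
$$[\phi]=\mathcal Z^{-1}\,\mathbb E\sum_{i,j}m_{ij}e^{-yK\kappa_i}\phi(x_{ij}).$$
Since $\sum_jm_{ij}=\kappa_i$, we have $\mathcal Z'/\mathcal Z=-K[1]$.

As $\bar\partial_lW=B_l^*X$, the formula for the derivative of a matrix function gives
$$\langle v_j,(\bar\partial_l\Psi)v_i\rangle=-yKe^{-yK\kappa_i/2}h(x_{ij})\langle B_lv_j,Xv_i\rangle .$$
Thus (7) reads
$$[1]+2y[h]+(1+\epsilon)y^2[h^2]\ge1-p_0/K. \tag{8}$$
Integration by parts gives $\mathbb E\operatorname{tr}W\Psi^2=\mathcal Z+\sum_l\mathbb E\operatorname{tr}(X^*B_l\bar\partial_l\Psi^2)$, that is, $[1]=1-y[2h+xh^2]$. Combining this with (8),
$$y[xh^2]\le(1+\epsilon)y^2[h^2]+p_0/K. \tag{9}$$

Put $q=[h^2]$, $\bar x=[xh^2]/q$ and $z=(1+2\epsilon)y$. By (8) and Cauchy–Schwarz,
$$\sqrt{1-p_0/K}\le\sqrt{[1]}+z\sqrt q.$$
If $\bar x\ge z$, then (9) gives $z\sqrt q\le C_\epsilon K^{-1/2}$. If $\bar x<z$, we use that $1/h$ is convex and decreasing. Jensen's inequality with weights $h^2$ gives
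$$1/h(z)\le[h]/q\le\sqrt{[1]/q},$$
so that $z\sqrt q\le(e^{z/2}-1)\sqrt{[1]}$. In both cases,
$$[1]\ge e^{-(1+2\epsilon)y}-C_\epsilon K^{-1/2}.$$
Integrating from $\mathcal Z(0)=k$ gives $\mathcal Z(1/\epsilon)\le ke^{-(1-4\epsilon)K}$ for large $K$. By Markov's inequality, $\mathbb P(\lambda_{\min}(W)\le\epsilon^2)\le e^{\epsilon K}\mathcal Z(1/\epsilon)$. ∎

From now on, $t=\lfloor n/\log^6n\rfloor$.

**Lemma 2.** *With probability at least $1-e^{-K}$,*
$$\|E_{T,S\cup T'}\|\le C/\sqrt{\log n}\qquad\text{whenever }|T|,|T'|\le t. \tag{10}$$

*Proof.* By (4) with $N_R=1$, we have $\|E_{T,T'}\|\le C/\log n$ with probability at least $1-e^{-2K}$. It remains to bound $\sup_z\|A_S^*V_zg-\mathbb EA_S^*V_zg\|$ over $t$-sparse unit vectors $z$. By Gaussian decoupling, its $L_p$ norm is at most twice that of $\sup_z\|A_S^*V_zg'\|$, where $g'$ is an independent copy of $g$.

By [12, Theorem 3.5(a)], every set $\mathcal B$ of matrices satisfies
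$$\Big\|\sup_{B\in\mathcal B}\|Bg'\|\Big\|_{L_p}\le C\Big(\gamma_2(\mathcal B,\|\cdot\|)+\sup\|B\|_F+\sqrt p\,\sup\|B\|\Big). \tag{11}$$
For $\mathcal B=\{V_z\}$ we have $\|V_z\|_F=1$ and $\|V_z\|\le\sqrt{t/n}$. The chaining estimate behind (4) is $\gamma_2\le C\sqrt{t/n}\log^2n$ [3, Section 2].

Take $p=2K$. Then $\Gamma=\sup_z\|Az\|$ has $L_p$ norm at most $C$, by (11). The noncommutative Khintchine inequality bounds the $L_p$ norm of $\|A_S\|$ by $C\sqrt{\log n}$.

For $a\in S$, the $b$-th block of $V_z^*U_ag$ has the form $Az'$, where the moduli of $z'$ are those of the entries of $z$ in bin $b$. Hence $\|V_z^*U_ag\|\le\Gamma$ and $\|A_S^*V_z\|_F\le\Gamma/\sqrt K$. Applying (11) to $\{A_S^*V_z\}$, conditionally on $g$, gives the $L_p$ bound $C/\sqrt{\log n}$. Markov's inequality finishes the proof. ∎

Set $\delta=\gamma/40$. Since $\log k\le L\le(1-\gamma/2)K$, with probability at least $1-e^{-c_\gamma K}$ both (10) and $\|W^{-1}\|\le C$ hold. On this event, $\|Ah\|\ge c\|h\|$ for all $h$ supported on some $S\cup T$ with $|T|\le t$. Splitting $h_{S^c}$ into groups of $t$ entries of decreasing size then gives
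$$\|h\|\le C\big(\|Ah\|+\|h_{S^c}\|_1/\sqrt t\big)\qquad\text{for all }h. \tag{12}$$

## VI. The Dual Certificate

Fix $\zeta$ supported on $S$ with $\|\zeta\|_\infty\le1$. The Neumann series and the counting argument below follow [13] and [5]. Inexact certificates go back to [14]. The sharp constant comes from an additional integration by parts.

**Proposition 3.** *With probability at least $1-e^{-c_\gamma K}$, we can write $A^*A_SW^{-1}\zeta=\bar q+r$, where*
$$\bar q_S=\zeta,\qquad\|\bar q_{S^c}\|_\infty\le1-\delta,\qquad\|r\|\le\sqrt t/\log n.$$

We use three standard facts. Let $f$ be a Hilbert space valued polynomial in $g,\bar g$ of degree at most $m$, and let $Df$ be its real Jacobian, measured in the Frobenius norm. For $q\ge2$,
$$\|f\|_{L_q}\le q^{m/2}\|f\|_{L_2},\qquad\|Df\|_{L_q}\le\sqrt2\,m\|f\|_{L_q}. \tag{13}$$
The first bound is hypercontractivity [15]. The second follows from Bernstein's inequality for the trigonometric polynomial $\theta\mapsto f(g\cos\theta+g'\sin\theta)$.

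For a vector field $u$, put $\nabla^*u=2\operatorname{Re}\langle g,u\rangle-\operatorname{div}u$, and let $\partial_u$ be the derivative in direction $u$. Then
$$\mathbb E[f\,\nabla^*u]=\mathbb E\,\partial_uf,\qquad\|\nabla^*u\|_{L_2}^2\le2\|u\|_{L_2}^2+\|Du\|_{L_2}^2 .$$

**Lemma 4.** *Let $Y_m=(EP_S)^m\zeta$ and $y_m=\|P_SY_m\|/\sqrt k$. For integers $m,p\ge1$ with $4emp\le K$, and every $\mu$, both $\mathbb E|Y_m(\mu)|^{2p}$ and $\mathbb Ey_m^{2p}$ are at most $2(2emp/K)^{mp}$.*

*Proof.* Expand $|Y_m(\mu)|^{2p}$ into $2p$ chains $E_{\mu a_1}E_{a_1a_2}\cdots E_{a_{m-1}a_m}$ or their conjugates. Order the $q=2mp$ factors chain by chain. Each factor introduces one new index in $S$.

The factors are centered quadratic forms. By Wick's formula, the expectation of their product is $n^{-q}$ times a sum over permutations without fixed points. Each cycle contributes the trace of a product of matrices $U_a^*U_b$. This trace has modulus at most $n$. It vanishes unless neighbouring bins agree and the signed sum of the time-frequency shifts is zero.

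The index introduced by the last factor of a cycle occurs exactly once in its trace. It is therefore determined by earlier indices. So a permutation with $q-j$ cycles contributes at most $n^{-j}k^j=K^{-j}$.

Here $j\ge q/2$, and the number of such permutations is at most $(q^2/2)^j/j!\le(eq)^j$. Summing over $j$ proves the first bound. The second follows from Jensen's inequality. ∎

For fixed $\epsilon\in(0,1/3]$ and $m=O(\log\log n)$, the choice $p=\lfloor\epsilon^2K/(2e^2m)\rfloor$ gives
$$\mathbb P(|Y_m(\mu)|\ge\epsilon^m),\ \ \mathbb P(y_m\ge\epsilon^m)\ \le\ e^{-\epsilon^2K/20}. \tag{14}$$

*Proof of Proposition 3. Step 1: a polynomial approximation.* Put
$$m_0=\lceil5\log\log n\rceil,\qquad v=\sum_{m=0}^{m_0}(-1)^mP_SY_m,\qquad q=A^*Av.$$
We have $Wv-\zeta=\pm P_SY_{m_0+1}$. By (14), $\|v-W^{-1}\zeta\|\le\sqrt t/\log^2n$ with the required probability.

By (10), the $t$ largest entries of $E_{S^c,S}(v-W^{-1}\zeta)$ have norm at most $\sqrt t/\log^2n$. The other entries therefore have modulus at most $1/\log^2n$. Also $\|q\|_\infty\le n^{o(1)}$ with probability at least $1-e^{-K}$, by Lemma 4 and (13).

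Call $\mu\notin S$ *large* if $|q_\mu|\ge1-2\delta$. It suffices to show that, with the required probability, at most $n^{1-c_\gamma}$ indices are large.

Let $\psi=Av/\sqrt k$, so that $q_\mu=K^{-1/2}\langle U_\mu g,\psi\rangle$. Write $\psi=\sum(-1)^m\psi_m$ with $\psi_m=AP_SY_m/\sqrt k$. Then $\psi_0=Vg$, where $V=V_\zeta/\sqrt k$ and $\|V\|_F\le1$. Define
$$R=\|\psi\|^2+\delta+\delta^{-1}\|D(\psi-\psi_0)\|_F^2.$$
We have $\|\psi_m\|\le y_m+y_{m+1}$. Apply Lemma 4 and (13) with $p=\lfloor\epsilon^2K/(2e^2(m+1))\rfloor$. For $\epsilon$ small in terms of $\delta$, with probability at least $1-e^{-c_\gamma K}$,
$$\|\psi_0\|\le1+\epsilon,\qquad\|\psi_m\|+\|D\psi_m\|_F\le Cm\epsilon^m\quad(1\le m\le m_0),$$
with an absolute constant $C$. On this event $R\le1+2\delta$.

The polynomials $\psi$ and $R$ have degree $O(\log\log n)$ and $L_2$ norm at most $n^{o(1)}$. For polynomials of this degree, the factors in (13) are $n^{o(1)}$ for all moments up to order $L^3$.

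*Step 2: most indices are regular.* Let $\phi$ range over a $\delta$-net of the unit circle, of size depending only on $\delta$. Put $u=\phi U_\mu^*\psi$ and $Z=2\operatorname{Re}\langle g,u\rangle$. If $\mu$ is large, then $Z\ge2(1-3\delta)\sqrt K$ for some $\phi$. Define
$$\rho_1=\operatorname{div}u,\quad\rho_2=\partial_uR,\quad\rho_3=\partial_u\rho_1,\quad\rho_4=\nabla^*(\partial_uu),\quad\rho_5=2|\operatorname{tr}((U_\mu^*V)^2)|.$$
Direct differentiation gives
$$\partial_uZ=2\|\psi\|^2+\operatorname{tr}_{\mathbb R}((Du)^2)+\rho_3+\rho_4\le2R+\rho_3+\rho_4+\rho_5. \tag{15}$$
For the inequality, put $\omega_0=\|D(\psi-\psi_0)\|_F$ and bound the real trace by $\rho_5+2\sqrt2\,\omega_0+\omega_0^2$.

We claim that $\sum_\mu\mathbb E\rho_i^2\le n^{1+o(1)}$ for each $i$. By (1),
$$\sum_\mu\rho_1^2\le2n\|D\psi\|_F^2,\quad\sum_\mu\rho_2^2\le n\|DR\|^2\|\psi\|^2,\quad\sum_\mu\|\partial_uu\|^2\le n\|D\psi\|_F^2\|\psi\|^2.$$
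Together with $|\rho_3|\le\|\psi\|\|D\rho_1\|$ and the polynomial estimates above, this covers $i\le4$.

Finally, $\rho_5$ is at most $2/k$ times the number of pairs $a,a'\in S$ in the bin of $\mu$ with $\xi_a+\xi_{a'}=2\xi_\mu$. Doubling is at most four-to-one on $\mathbb Z_n^2$. Hence $\rho_5\le2$ and $\sum_\mu\rho_5\le8k$, which proves the claim.

Set $\alpha=1/1200$. Call $\mu$ *regular* if $\|\rho_i\|_{L_2}\le n^{-\alpha}$ for all $i$ and $\phi$. At most $n^{1+3\alpha}$ indices are irregular. For $\mu\notin S$ we have $|q_\mu|\le\sum_{m=1}^{m_0+1}|Y_m(\mu)|$. By (14) with $\epsilon=1/3$, each such index is large with probability at most $e^{-K/200}$. So the expected number of large irregular indices is at most $ne^{-K/400}$.

*Step 3: regular indices have Gaussian tails.* Let
$$\omega=\big(1+e^{L^3(R-1-2\delta)}\big)^{-1},\qquad M_p=\mathbb E\,\omega Z^{2p}.$$
Since $Z=\nabla^*u+\rho_1$,
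$$M_p=\mathbb E\big[(2p-1)\omega Z^{2p-2}\partial_uZ+Z^{2p-1}(\partial_u\omega+\omega\rho_1)\big],\qquad|\partial_u\omega|\le L^3\omega|\rho_2|.$$
Let $p\le K$. By (13), the integrand is bounded by $\omega$ times a variable of $L_2$ norm at most $e^{L^2}$. Also by (13), $\mathbb P(|\rho_i|>n^{-\alpha/2})\le e^{-L^3}$. Moreover $\omega\le e^{-\delta L^3}$ when $R>1+3\delta$. These exceptional events together contribute at most $1$.

Elsewhere, (15) gives $\partial_uZ\le2+7\delta$. Using $|Z|^{2p-1}\le Z^{2p}+Z^{2p-2}$, we obtain
$$M_p\le(2p-1)(2+8\delta)M_{p-1}+2,\qquad\text{hence}\qquad M_p\le C\big(4p(1+4\delta)/e\big)^p.$$
Since $\omega\ge1/2$ when $R\le1+2\delta$, Markov's inequality with $p=\lfloor(1-3\delta)^2K/(1+4\delta)\rfloor$ gives
$$\mathbb P(\mu\text{ is large},\ R\le1+2\delta)\le Ce^{-(1-10\delta)K}.$$
There are $ne^L$ indices, so these probabilities sum to at most $Cne^{-\gamma K/4}$. Markov's inequality for the number of large indices completes the proof. ∎

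## VII. Recovery Above the Threshold

*Proof of Theorem 1(a).* Let $S$ be the support of $x$ in the block, and let $\zeta=\operatorname{sgn}x$. If $Ah=0$, then $\langle\bar q+r,h\rangle=0$. Proposition 3 and (12) give
$$\|x+h\|_1-\|x\|_1\ge\delta\|h_{S^c}\|_1-\|r\|\|h\|\ge(\delta-C/\log n)\|h_{S^c}\|_1.$$
By (12), the right side is positive unless $h=0$. ∎

*Proof of Theorem 2.* Proposition 3 holds conditionally on $\zeta=\operatorname{sgn}x$. For the further estimates, condition on $g$ in the event where (10) and $\|W^{-1}\|\le C$ hold. Let $P$ be the projection onto the range of $A_S$. For large $C_1$, with probability at least $1-e^{-K}$,
$$\|W^{-1}A_S^*w\|_\infty\le\lambda,\qquad\|A^*(I-P)w\|_\infty\le\delta\lambda/4. \tag{16}$$

*Step 1: an approximate LASSO solution.* Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $M\lambda$ about zero, where $M\ge1$ and $\epsilon=M/C_2\le1/2$. For $u\in\mathbb C^S$ put $\Delta_a=\operatorname{sgn}(x_a+\Pi u_a)-\zeta_a$. This function is bounded by $C\epsilon$. It is $C\epsilon$-Lipschitz in the phase of $x_a$ and $C/(C_2\lambda)$-Lipschitz in $u_a$. For large $C_2$, the equation
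$$u=W^{-1}(A_S^*w-\lambda\zeta-\lambda\Delta)$$
therefore has a unique solution, by contraction.

Write the phases as Lipschitz functions of independent Gaussians. As a function of these and of $w/\tilde\sigma$, the solution $u$ is $C\lambda$-Lipschitz, and $\Delta$ is $C\epsilon$-Lipschitz. Moreover $\mathbb E\Delta=0$, because a common rotation of $\zeta$ and $w$ rotates $\Delta$.

By (10), the vectors $b^\mu=W^{-1}E_{S,\mu}$ have norm at most $C/\sqrt{\log n}$. Gaussian concentration gives, with probability at least $1-e^{-K}$,
$$|\langle b^\mu,\zeta\rangle|\le C,\qquad|\langle b^\mu,\Delta\rangle|\le C\epsilon\qquad\text{for all }\mu\in\mathcal I.$$
The cases $\mu\in S$ and (16) show that $\|u\|_\infty\le C\lambda$, with $C$ independent of $M$. Take $M=C$, and then take $C_2$ large. The projection $\Pi$ is then inactive, and $\tilde x=x+u$ satisfies
$$y-A\tilde x=(I-P)w+\lambda A_SW^{-1}(\zeta+\Delta).$$
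Hence $A^*(y-A\tilde x)=\lambda(\tilde q+r)$, where $\tilde q_S=\operatorname{sgn}\tilde x_S$ and $\|\tilde q_{S^c}\|_\infty\le1-\delta/2$.

Put $h=x^\sharp-\tilde x$. Comparing the values of (3) at the two points gives
$$\tfrac12\|Ah\|^2+\tfrac12\lambda\delta\|h_{S^c}\|_1\le\lambda\|r\|\|h\|.$$
By (12), $\|Ah\|\le C\lambda\|r\|$ and $\|h_{S^c}\|_1\le C\lambda\|r\|^2$. Thus $\|h\|\le C\lambda\sqrt t/\log n$.

*Step 2: thresholding.* Put $x^o=x+W^{-1}A_S^*w$ and $\bar x=x^o+A^*(I-P)w$. By (16), $|\bar x_\mu|\ge2\lambda$ on $S$ and $|\bar x_\mu|\le\lambda/2$ off $S$. Define
$$\Phi_j^2=\sum_{\mu\in S\triangle S_j}\max\{\lambda,|\bar x_\mu|\}^2.$$
For large $C_2$, Step 1 gives $\Phi_0\le2\|h\|\le\lambda\sqrt t$.

Suppose that $\Phi_j\le\lambda\sqrt t$, so that $|S\triangle S_j|\le t$. Let $h^j=z^j-x^o$. The normal equations give $A^*Ah^j=\bar x-x^o$ on $S_j$, while $h^j=-\bar x$ on $S\setminus S_j$. Therefore
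$$\|Ah^j\|^2\le\Phi_j\|h^j\|+2\Phi_j\|Ah^j\|,$$
and so $\|h^j\|\le C\Phi_j$.

The vector thresholded in (6) equals $\bar x-Eh^j$. Each $\mu\in S\triangle S_{j+1}$ thus satisfies $2|(Eh^j)_\mu|\ge\max\{\lambda,|\bar x_\mu|\}$. By (10), any set of at most $t$ such indices contributes at most $\Phi_j^2/4$ to $\Phi_{j+1}^2$. There are consequently fewer than $t$ of them, and $\Phi_{j+1}\le\Phi_j/2$. For $j\ge\log_2n$ we get $\Phi_j<\lambda$, which means $S_j=S$. ∎

## VIII. Failure Below the Threshold

We now prove Theorem 1(b). Choose a set $S$ of $k=\lceil n/((1-\gamma)L)\rceil$ targets in the fullest class, and let $\zeta=P_S\operatorname{sgn}x$. Then $K\le(1-\gamma)L$ and $K\sim(1-\gamma)L$.

It suffices to find $z$ with $Az=A\zeta$ and $\|z\|_1<k$. Indeed, adding a small positive multiple of $z-\zeta$ to $x$ then lowers its ℓ₁-norm. As in the quotient property of Gaussian matrices [1, Chapter 11], we represent the data by other columns.

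Let $V=V_\zeta/\sqrt k$ and $\psi=Vg$, and put
$$M_\mu=U_\mu^*V+V^*U_\mu,\qquad Z_\mu=\langle g,M_\mu g\rangle=2\operatorname{Re}\langle\psi,U_\mu g\rangle .$$
With $\theta=\log(nd)$, $\chi(u)=(1+e^{-\theta u})^{-1}$ and $H_0=n^{1+\gamma/2}$, define for a level $\tau\in\mathbb R$
$$H(\tau)=\sum_\mu\chi(Z_\mu-\tau),\qquad p_\mu=\frac{\chi(Z_\mu-\tau)}{H+H_0},\qquad p_\mu'=\frac{\chi'(Z_\mu-\tau)}{H+H_0}.$$
Then $\sum p_\mu\le1$, $p_\mu\le1/H_0$ and $0\le p'_\mu\le\theta p_\mu$. Put
$$\Lambda(\tau)=\sum_\mu p_\mu'=-\frac{\mathrm d}{\mathrm d\tau}\log(H+H_0).$$

**Lemma 5.** *The vector $r(\tau)=\sum_\mu p_\mu U_\mu g-\Lambda\psi$ satisfies $\mathbb E\|r(\tau)\|^2\le n^{-\gamma/4+o(1)}$, uniformly in $\tau$.*

*Proof.* Let $\mathcal U=\sum p_\mu U_\mu$. By (1), $\|\mathcal U\|_F^2\le n/H_0=n^{-\gamma/2}$. The vector $f_\mu=(\bar\partial_jp_\mu)_j$ equals $p_\mu'M_\mu g-p_\mu f$, where $f=\sum p_\nu'M_\nu g$.

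Put $F=\sum_j\partial_j^*(\mathcal Ue_j)=\mathcal Ug-\sum U_\mu f_\mu$, where the $e_j$ are the coordinate vectors. Then
$$r=F+\sum_\mu p_\mu'U_\mu V^*U_\mu g-\mathcal Uf,$$
and the commutation relation gives
$$\mathbb E\|F\|^2=\mathbb E\|\mathcal U\|_F^2+\mathbb E\sum_{\mu,\nu}\langle U_\mu f_\nu,U_\nu f_\mu\rangle.$$
All terms containing $f$ are $\|\mathcal Uf\|^2$, or $\sum_\nu p_\nu'\langle\mathcal UM_\nu g,U_\nu f\rangle$, or its conjugate. Since $\|M_\nu\|_F\le2$, their expectations are at most $n^{-\gamma/4+o(1)}$.

The remaining terms in our bound for $\mathbb E\|r\|^2$ have the form $\sum p_\mu'p_\nu'\langle g,Qg\rangle$, with five choices of $Q$. Write $V=(V_1,\dots,V_{N_T})$, $\pi_\mu=\pi(\xi_\mu)$, $b=b_\mu$ and $b'=b_\nu$. The first three choices vanish unless $b=b'$, and in that case they are
$$Q_1=V^*(\pi_\nu\pi_\mu^*)^2V,\quad Q_2=V^*\pi_\nu\pi_\mu^*\pi_\nu V_b^*U_\mu,\quad Q_3=U_\nu^*V_b\pi_\mu^*\pi_\nu\pi_\mu^*V.$$
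The other two are
$$Q_4=U_\nu^*V_b\pi_\mu^*\pi_\nu V_{b'}^*U_\mu,\qquad Q_5=U_\mu^*V_b\pi_\mu^*\pi_\nu V_{b'}^*U_\nu.$$

Fix $\mu$. The identity $\sum_\xi\|B\pi(\xi)B'\|_F^2=n\|B\|_F^2\|B'\|_F^2$ gives $\sum_\nu\|Q_i\|_F^2\le4n$. All five traces vanish unless $b=b'$. We estimate them as follows.

- By Parseval's identity, $\sum_\nu|\operatorname{tr}Q_1|^2\le4n\|VV^*\|_F^2\le4n$.
- For $Q_2$ and $Q_5$, expand the two factors $V_b$. A pair of targets contributes at most $1/k$, and only for at most four values of $\nu$. At most $k$ pairs contribute for each $\nu$. So the sum of squares is at most $4k$.
- For $Q_3$ and $Q_4$, the trace is a combination of at most $k$ distinct characters of $\xi_\nu$, with coefficients of modulus at most $1/k$. So the sum of squares is at most $n^2/k$.

Since $\mathbb E|\langle g,Qg\rangle|^2=|\operatorname{tr}Q|^2+\|Q\|_F^2$, we get $\sum_\nu\mathbb E|\langle g,Qg\rangle|^2\le CnL$. By Cauchy–Schwarz and (13),
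$$\mathbb E\sum_{\mu,\nu}p_\mu'p_\nu'|\langle g,Qg\rangle|\le\theta^2H_0^{-1/2}\,\mathbb E\max_\mu\Big(\sum_\nu|\langle g,Qg\rangle|^2\Big)^{1/2}\le n^{-\gamma/4+o(1)}.\qquad∎$$

*Proof of Theorem 1(b).* Let $v=2\|\psi\|^2$. By Lemmas 4 and 5, by (13), and by Gaussian concentration, the following hold with probability at least $1-n^{-c_\gamma}$:
$$\int_{-5}^{L^2}\|r(\tau)\|\,\mathrm d\tau\le n^{-\gamma/20},\quad|v-2|\le\frac\gamma{10},\quad\max_\mu Z_\mu\le L^2-1,\quad\|g\|^2\le2d,\quad\|g^1\|^2\ge\frac n4.$$
Pairing $r$ with $\psi$ gives
$$\Big|v\Lambda-\sum_\mu p_\mu Z_\mu\Big|\le3\|r\|. \tag{17}$$
The elementary bounds $-\chi(u)-e^{-\theta}\le u\chi(u)\le\int_{-\infty}^u\chi$ imply
$$(\tau-1)H-1\le\sum_\mu\chi(Z_\mu-\tau)Z_\mu\le\tau H+\int_\tau^\infty H. \tag{18}$$

By (17) and the lower bound in (18),
$$-vH'\ge(\tau-1)H-1-3\|r\|(H+H_0).$$
For $\tau\ge2$, integrate this over $[\tau,L^2]$. Since $H$ decreases and $\int_{L^2}^\infty H\le1$, we obtain $\int_\tau^\infty H\le5(H(\tau)+H_0)$. The same bound with $12$ in place of $5$ follows on all of $[-5,L^2]$. The upper bound in (18) now gives
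$$v\Lambda(\tau)\le\max\{\tau,0\}+12+3\|r(\tau)\|.$$

By (1), the average of $Z_\mu^2$ is at most $9$. Hence $H(-5)\ge nd/4$. Integrating the bound for $\Lambda$, we get
$$\log(H(\tau)+H_0)\ge\log n+L-\frac{\tau^2}{2v}-C(\tau+1)\qquad(0\le\tau\le L^2).$$
Let $\tau_*=2\sqrt{(1-3\gamma/4)L}$. On $[\tau_*,\tau_*+1]$ the right side is at least $\log n+0.6\gamma L$, so $H_0=o(H)$ there. Choose $\tau$ in this interval with $\|r(\tau)\|\le n^{-\gamma/20}$. Then (17) and (18) yield
$$\Lambda\ge(1-o(1))\,\tau_*/v\ge\sqrt{(1-0.9\gamma)L}.$$

Finally, the vectors $\pi(\xi)g^1$ form a tight frame. So $r=\sum_\xi c_\xi\pi(\xi)g^1$ with $\|c\|_1\le\sqrt n\,\|r\|/\|g^1\|=o(1)$. The identity
$$A\zeta=\frac{\sqrt k}\Lambda\Big(\sum_\mu p_\mu U_\mu g-r\Big)$$
therefore provides $z$ with $Az=A\zeta$ and
$$\|z\|_1\le(1+o(1))\frac{\sqrt{kn}}\Lambda\le(1+o(1))\,k\sqrt{\frac{1-\gamma}{1-0.9\gamma}}<k.\qquad∎$$

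## IX. Conclusion

For Gaussian pulses, polynomially bounded $N_T$ and $N_R=N_t^{o(1)}$, noiseless ℓ₁-recovery of every fixed scene has its asymptotic threshold at $N_RN_t=\eta s\log(N_TN_t)$. Above this threshold, scenes with random phases and sufficiently strong targets are also detected exactly in Gaussian noise.

The results concern targets on the grid, and we have not quantified how large $N_t$ must be. The leading constant for polynomially large $N_R$ remains open, as do unimodular pulses and Theorem 2 with deterministic phases.

## References

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[2] D. Dorsch and H. Rauhut, "Analysis of sparse recovery in MIMO radar," conference paper.

[3] D. Dorsch and H. Rauhut, "Refined analysis of sparse MIMO radar," arXiv:1509.03625.

[4] T. Strohmer and B. Friedlander, "Analysis of sparse MIMO radar," *Appl. Comput. Harmon. Anal.*, vol. 37, pp. 361–388, 2014.

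[5] G. E. Pfander and H. Rauhut, "Sparsity in time-frequency representations," *J. Fourier Anal. Appl.*, vol. 16, pp. 233–260, 2010.

[6] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, pp. 1–53, 2009.

[7] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy recovery of sparsity," arXiv:math/0605740.

[8] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[9] S. Zhou, "Thresholded Lasso for high dimensional variable selection and statistical estimation," arXiv:1002.1583.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[11] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982.

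[12] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, pp. 1877–1904, 2014.

[13] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inform. Theory*, vol. 52, pp. 489–509, 2006.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inform. Theory*, vol. 57, pp. 1548–1566, 2011.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
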